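\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Interlacing of Massive Dirac Spectra in the Chiral Orthogonal,
Unitary and Symplectic Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Every second eigenvalue of an orthogonal ensemble forms a symplectic ensemble,
and every second eigenvalue of two superposed orthogonal ensembles forms a
unitary one, but only for the classical weights. A single quark mass destroys
both identities. We prove that they survive as inequalities between individual
eigenvalues. For the chiral Gaussian ensembles the spectra on the two sides can
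be coupled so that they interlace, for any matrix size, topological charge,
masses and number of flavors. For convex potentials with a scale-invariant
bound on the third derivative, the identities hold almost surely up to a shift
of the eigenvalue index, independent of the size and of the flavors. For
non-convex potentials and a bounded number of flavors we obtain a bounded shift
with high probability: up to an exponentially small error for off-critical
one-cut $C^3$ potentials, and up to any prescribed error for regular analytic
potentials with several cuts.
\end{abstract}

\section{Introduction}

Chiral Random Matrix Theory describes the lowest eigenvalues of the Dirac
operator in gauge theories with broken chiral symmetry \cite{SV}. Two colors,
three or more colors, and adjoint quarks lead respectively to the chiral
Orthogonal, Unitary and Symplectic Ensembles ($\chi$OE, $\chi$UE, $\chi$SE),
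with Dyson index $\beta=1,2,4$ \cite{V}. Each dynamical quark multiplies the
eigenvalue weight by a factor $\lambda+m_f^2$. The massive $\chi$UE is solved by
orthogonal polynomials \cite{DN}. The other two cases are harder. Their
correlators are Pfaffians whose size grows with the number $N_f$ of flavors
\cite{NN,AK,FKN}.

One would therefore like to read off $\beta=1$ and $\beta=4$ from $\beta=2$.
Widom \cite{W} showed that, for a weight with rational logarithmic derivative,
their kernels differ from a unitary kernel by an operator of finite rank.
Abild-Pedersen and Vernizzi \cite{APV} applied this to the massive ensembles,
where the rank is at most $N_f+1$. Finite rank does not by itself say that the
correction is small. Its coefficients contain the inverse of a matrix built from
double integrals, and controlling this inverse is a main step in the proof of
universality for massless weights \cite{DGKV}.

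A much older relation concerns the eigenvalues themselves. For the circular
ensembles, Dyson conjectured and Gunson proved that alternate points of two
superposed orthogonal spectra form a unitary spectrum \cite{D,G}. Mehta and
Dyson proved that alternate points of one orthogonal spectrum form a symplectic
spectrum \cite{MD}. Forrester and Rains \cite{FR} determined all weights for
which such identities hold. Up to M\"obius transformations these are the Gauss,
Laguerre, Jacobi and Cauchy weights. Forrester \cite{F} extended the
Mehta--Dyson identity to $\beta=2/r$ and $\beta=2r$, again for classical
weights; see \cite{Frev} for a review. The massive ensembles are excluded, and
we know of no earlier substitute for them at the level of joint eigenvalue
distributions.

In this paper we show that both identities persist far beyond the classical
weights, if each eigenvalue may be displaced by a bounded number of levels. For
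the Gaussian ensembles of \cite{APV} the result (Theorem~\ref{tmass}) is that a
$\chi$OE and the corresponding $\chi$SE can be sampled together so that
\begin{equation}
\lambda^{(1)}_{2j}\le\lambda^{(4)}_j\le\lambda^{(1)}_{2j+1}
\qquad\text{for all } j
\end{equation}
with probability one, and there is a similar statement for the $\chi$UE. Although
the number of Widom's corrections grows with $N_f$, the displacement does not.
Theorem~\ref{tconv} gives a bounded displacement for convex potentials with a
bound on the third derivative, again uniformly in $N_f$. Theorem~\ref{tgen}
treats off-critical non-convex potentials, with bounded $N_f$ and with high
probability. Neither theorem needs a rational logarithmic derivative.

We use three known tools. These are the change of variables of Dixon and Anderson
\cite{Di,An} together with its extension in \cite{F}, Holley's coupling of
heat-bath dynamics \cite{H} (used in \cite{CH} for non-intersecting paths), and
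the fact that freezing the eigenvalues outside a window makes the potential
inside more convex, which is familiar from \cite{BEY}. To them we add two
observations. First, the exact identities are restored by auxiliary quarks whose
masses interlace the physical ones, so that the total effect of these quarks
telescopes. Second, for a general potential, the force which spoils the
identities can be bounded by a virial identity.

Section~\ref{sens} defines the ensembles and Section~\ref{scomp} states the
comparison principle. The three theorems are proved in
Sections~\ref{smass}--\ref{sgen}, and Section~\ref{smicro} draws some
consequences. Appendix~\ref{acomp} proves the comparison principle, and
Appendix~\ref{aex} shows that some assumption on the weight is necessary.

\section{Chiral ensembles}\label{sens}

Let $\ME_{\beta,M}(g)$ be the law of $M$ points $\lambda_1<\dots<\lambda_M$ with
density
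\begin{equation}
\frac{1}{Z_{\beta,M}(g)}\,\Delta(\lambda)^\beta\prod_{i=1}^M g(\lambda_i),
\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_j-\lambda_i| .
\end{equation}
Weights live on $(0,\infty)$ unless we say otherwise. The squared Dirac
eigenvalues at topological charge $\nu$ have this law with
$g=\lambda^{\beta(\nu+1)/2-1}\prod_f(\lambda+m_f^2)\,e^{-\beta MV/2}$. We write
$n_\lambda(t)=\#\{i:\lambda_i\le t\}$. A coupling of two laws is a joint law with
these marginals. Couplings with a common marginal can be composed.

Fix a weight $w$ and $N\ge1$. We treat the two identities together, with a label
$s\in\{1,2\}$. Let $z_1<\dots<z_{2N+1}$ be
\begin{itemize}
\item for $s=1$, the union of independent samples of $\ME_{1,N+1}(w)$ and
$\ME_{1,N}(w)$;
\item for $s=2$, a sample of $\ME_{1,2N+1}(w)$.
\end{itemize}
Put $x_k=z_{2k+1}$ for $0\le k\le N$, and $y_j=z_{2j}$ for $1\le j\le N$. The
density of $z$ is proportional to
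\begin{equation}\label{two}
\Delta(x)\Delta(y)\prod_{k,j}|x_k-y_j|^{s-1}\prod_k w(x_k)\prod_j w(y_j).
\end{equation}
For $s=2$ this is immediate, and for $s=1$ it is \cite[Lemma 4.1]{FR}. We compare
$z$ with a sample
\begin{equation}\label{target}
\lambda^{(2s)}\quad\text{of}\quad \ME_{2s,N}(\lambda^s w^2).
\end{equation}
If $w$ describes a $\chi$OE with charge $\nu$, then (\ref{target}) is a $\chi$UE
with charge $\nu$ or a $\chi$SE with charge $\nu/2$, in which every mass factor
is squared. We allow real powers of the mass factors, so every massive $\chi$UE
and $\chi$SE arises in this way.

We say that a coupling has \emph{shift} $K$ if
\begin{equation}\label{shift}
\lambda^{(2s)}_{j-K}\le z_{2j}\le\lambda^{(2s)}_{j+K}\qquad\text{for all } j .
\end{equation}
An inequality with an index out of range is always omitted. Condition
(\ref{shift}) says that $\lfloor n_z/2\rfloor$ and $n_{\lambda^{(2s)}}$ differ
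nowhere by more than $K$. For $w=\lambda^\alpha e^{-c\lambda}$ one can take $K=0$
\cite{FR}.

\section{Comparison of ordered spectra}\label{scomp}

Let $0<L\le\infty$. Put $\tau(x)=\log x$ if $L=\infty$, and
$\tau(x)=\log\frac{x}{L-x}$ otherwise. Given exponents $e(1),e(2),\ldots\ge0$ and
a continuous positive $g$, consider the density proportional to
\begin{equation}\label{gas}
\prod_{i<j}(z_j-z_i)^{e(j-i)}\prod_i g(z_i),\qquad 0<z_1<\dots<z_M<L .
\end{equation}
Let $e_k$ be the infimum of the sums of $k$ consecutive exponents, with $e_0=0$.
For $\ME_{\beta,M}$ we have $e_k=k\beta$. For (\ref{two}) with $s=1$ the exponents
are $0,1,0,1,\dots$, and $e_2=1$.

\begin{lemma}\label{lcomp}
Assume that all densities below are normalizable.
\begin{enumerate}
\item[(i)] Let $z$ have density (\ref{gas}), and let $z'$ have this density
reweighted by a continuous function $R>0$. Suppose that $\log R$ is locally
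absolutely continuous in each variable and that, for integers $a,b\ge0$,
\begin{equation}\label{force}
-e_a\,\tau'(z_i)\le\partial_i\log R(z)\le e_b\,\tau'(z_i).
\end{equation}
Then there is a coupling with $z_{j-a}\le z'_j\le z_{j+b}$ for all $j$.
\item[(ii)] The same holds for finitely many independent systems (\ref{gas}),
each on its own interval, reweighted by one function $R$ of all the variables.
\item[(iii)] On any interval, $\ME_{\beta,M}(g)$ and $\ME_{\beta,M+1}(g)$ can be
coupled so that they interlace.
\end{enumerate}
\end{lemma}

In electrostatic terms, a force no stronger than that of $b$ eigenvalues at the
origin displaces the spectrum by at most $b$ levels. The proof is in
Appendix~\ref{acomp}.

\section{Interlacing for $N_f$ massive fermions}\label{smass}

Consider the weight
\begin{equation}\label{wmass}
w(\lambda)=\lambda^\alpha\prod_{f}(\lambda+m_f^2)^{\gamma_f}\,
e^{-c\lambda-d\lambda^2},\qquad \alpha>-1,\quad\gamma_f>0 ,
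\end{equation}
with finitely many real masses. Either $d=0$ and $c>0$, which is the Gaussian
ensemble, or $d>0$ and $c$ is any real number.

\begin{theorem}\label{tmass}
For the weight (\ref{wmass}) and every $N$ there are couplings for which, almost
surely and for all $j$,
\begin{align}
z_{2j}&\le\lambda^{(2)}_j\le z_{2j+2} &&(s=1),\label{intU}\\
z_{2j}&\le\lambda^{(4)}_j\le z_{2j+1} &&(s=2).\label{intS}
\end{align}
More generally, let $r\ge2$ be an integer and suppose that all $\gamma_f>1-2/r$.
Then samples $z$ of $\ME_{2/r,\,rN+r-1}(w)$ and $\lambda$ of
$\ME_{2r,N}(\lambda^{2r-2}w^r)$ can be coupled so that
\begin{equation}\label{intr}
z_{rj}\le\lambda_j\le z_{rj+r-1}\qquad\text{for all } j.
\end{equation}
\end{theorem}

\begin{proof}
The functions $(1+\lambda/t)^{2dt^2}e^{-2dt\lambda}$ decrease to
$e^{-d\lambda^2}$ as $t\to\infty$. Hence the case $d>0$ is a limit of cases with
$d=0$ and one more mass. Non-strict inequalities survive weak limits of
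couplings, so we may take $d=0$. We absorb zero masses in $\alpha$, merge equal
masses, and write $t_f=m_f^2$ with $0=t_0<t_1<\dots<t_F$.

We use \cite[Theorem 1]{F}, which for $r=2$ is the Dixon--Anderson integral. For
$a_1<\dots<a_n$ and $s_p>0$,
\begin{equation}\label{DA}
\int\Delta(\xi)^{2/r}\prod_{i,p}|\xi_i-a_p|^{s_p-1}\,d\xi
=C\prod_{p<q}(a_q-a_p)^{(r-1)(s_p+s_q-2/r)} .
\end{equation}
Here exactly $r-1$ variables lie in each $(a_p,a_{p+1})$, and $C$ does not depend
on the $a_p$.

We first prove (\ref{intr}), of which (\ref{intS}) is the case $r=2$. Put
$\beta=2/r$. Consider a gas with Dyson index $\beta$ and weight
\begin{equation}\label{what}
|\lambda|^\alpha\prod_f|\lambda+t_f|^{\gamma_f-(r-1)\beta}\,(1-\lambda/L)^{cL}.
\end{equation}
It has $rN+r-1$ points $\hat z_i$ in $(0,L)$, and $r-1$ auxiliary points
$-u_{f,l}$ in each interval $(-t_f,-t_{f-1})$. All exponents in (\ref{what})
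exceed $-1$.

Integrate out everything except $\lambda_j=\hat z_{rj}$. This is (\ref{DA}) with
the points $-t_f$, $0$, $\lambda_j$, $L$ as the $a_p$, and with $s_p=1+2/r$ at each
$\lambda_j$. Including the factors which were not integrated, a pair
$\lambda_i,\lambda_j$ acquires the exponent $(r-1)(2+2/r)+2/r=2r$. An exponent
$\theta$ in (\ref{what}) becomes $(r-1)(\theta+2)+\theta=r\theta+2r-2$, which
equals $r\gamma_f$ at $-t_f$. Now let $L\to\infty$, using
$(1-\lambda/L)^{cL}\le e^{-c\lambda}$. In the limiting gas $(\hat z_{rj})_j$ has
exactly the law $\ME_{2r,N}(\lambda^{2r-2}w^r)$.

On the other hand, given the auxiliary points, $\hat z$ has the law
$\ME_{\beta,rN+r-1}(w\rho)$ with
\[
\rho(\lambda)=\prod_{f=1}^F\prod_{l=1}^{r-1}
\Big(\frac{\lambda+u_{f,l}}{\lambda+t_f}\Big)^{\beta}.
\]
Since $t_{f-1}<u_{f,l}<t_f$, the sum over flavors telescopes:
\begin{equation}\label{tele}
0\le\frac{\rho'(\lambda)}{\rho(\lambda)}\le(r-1)\beta\sum_{f=1}^F
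\Big(\frac1{\lambda+t_{f-1}}-\frac1{\lambda+t_f}\Big)\le\frac{(r-1)\beta}{\lambda}.
\end{equation}
The law of $\hat z$ is thus that of $z$, reweighted by a positive mixture $R$ of
products $\prod_i\rho(z_i)$. The bounds (\ref{tele}) pass to $\partial_i\log R$.
Lemma~\ref{lcomp} with $a=0$ and $b=r-1$ gives $z_i\le\hat z_i\le z_{i+r-1}$, and
(\ref{intr}) follows.

For (\ref{intU}) we take $r=2$ in (\ref{what}), and let the auxiliary points
$-u_f$ interact with the odd points only. Let $\xi$ be the union of these two
sets. We give $(\hat z,u)$ the density proportional to
\[
\Delta(\xi)\prod_i\Big(|\xi_i|^\alpha e^{-c\xi_i}\prod_f|\xi_i+t_f|^{\gamma_f-1}\Big)
\;\Delta(\lambda)\prod_j w(\lambda_j),\qquad \lambda_j=\hat z_{2j}.
\]
Apply (\ref{DA}) with $s_p=1$ at each $\lambda_j$, and with the same limit
$L\to\infty$. The integral over $\xi$ is proportional to
$\Delta(\lambda)\prod_j\lambda_jw(\lambda_j)$, so $\lambda$ has the law
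$\ME_{2,N}(\lambda w^2)$. The law of $\hat z$ is (\ref{two}), reweighted by a
mixture of products $\prod_k\rho(x_k)$ with $0\le\rho'/\rho\le1/\lambda$. As
$e_2=1$, Lemma~\ref{lcomp} gives $z_i\le\hat z_i\le z_{i+2}$.
\end{proof}

The proof contains an exact statement as well. Take $r=2$ and all $\gamma_f=1$.
Then the massive $\chi$SE consists of every second eigenvalue of a $\chi$OE whose
masses $\sqrt{u_f}$ are random and interlace the given ones.

\section{Convex potentials}\label{sconv}

\begin{theorem}\label{tconv}
Let $w=\lambda^\alpha e^{-U}$ have finite moments of all orders, where
$\alpha>-1$ and $U\in C^3(0,\infty)$. Suppose that for some $\kappa\ge2$ one of the
two functions $A=U'$ or $A=\lambda U'$ satisfies
\begin{equation}\label{kappa}
|\lambda A''(\lambda)|\le\kappa A'(\lambda)\qquad\text{for all }\lambda>0 .
\end{equation}
Then for $s=1,2$ and every $N$ there is a coupling which almost surely has shift
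$K=\lceil(\kappa+3)/2\rceil$.
\end{theorem}

Condition (\ref{kappa}) is preserved by positive linear combinations. With $A=U'$
it holds for $-\log(\lambda+m^2)$ with $\kappa=2$. It also holds, with some
$\kappa$, for every polynomial $V$ with $V''>0$ on $(0,\infty)$. So for
$U=cV-\sum_f\gamma_f\log(\lambda+m_f^2)$, with any $c,\gamma_f>0$, the shift
depends on $V$ alone. The choice $A=\lambda U'$ covers polynomials with
$(\lambda V')'>0$, all powers $V=\lambda^p$ with $p>0$, and any number of bosonic
flavors ($\gamma_f<0$).

The proof rests on two identities which need no convexity. Write
$A[x,y]=(A(x)-A(y))/(x-y)$ and
\begin{equation}\label{vdef}
v_i=\frac{\prod_{k}|y_i-x_k|}{\prod_{j\ne i}|y_i-y_j|}.
\end{equation}

\begin{lemma}\label{lvir}
Let $\epsilon\in\{0,1\}$. Let $w$ be positive and $C^2$ on an open interval $I$,
and zero elsewhere. If $\epsilon=0$ assume that $w$ is continuous on $\R$, and if
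$\epsilon=1$ that $I=(0,\infty)$. Assume that $w$ and $|x^\epsilon w'|$ have
finite moments, and put $A=-x^\epsilon w'/w$. Under (\ref{two}), write the density
of $y$ as
\begin{equation}\label{marg}
\Delta(y)^{2s}\prod_j y_j^{\epsilon s}w(y_j)^2\cdot R(y).
\end{equation}
Then for each $y$ and $i$ there is a positive measure $\sigma$ on $I$, of total
mass $\E[v_i\,|\,y]$, such that
\begin{equation}\label{vir}
\int A[x,y_i]\,d\sigma(x)=s\,y_i^\epsilon,\qquad
\partial_i\log R=-y_i^{-\epsilon}\int\partial_{y_i}A[x,y_i]\,d\sigma(x).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $y$, define $u_0,\dots,u_N$ by
\begin{equation}
G(\zeta)=\frac{\prod_{k}(\zeta-x_k)}{\prod_j(\zeta-y_j)}
=\zeta-u_0-\zeta^\epsilon\sum_{j=1}^N\frac{u_j}{\zeta-y_j}.
\end{equation}
The residue at $y_j$ is $-v_j=-y_j^\epsilon u_j$. The points $x$ interlace $y$
exactly when $u_1,\dots,u_N>0$, and then $G'>0$ on the real axis. For $\epsilon=0$
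we let $u_0$ range over $\R$. For $\epsilon=1$ the condition $x_0>0$ reads $u_0>0$.
In both cases the domain of $u$ does not depend on $y$.

Compute the volume element of the coefficients of $\prod_k(\zeta-x_k)$ in both
sets of variables. This gives $\Delta(x)\,dx=\Delta(y)\prod_jy_j^\epsilon\,du$.
Also $\prod_{k,j}|x_k-y_j|=\Delta(y)^2\prod_jv_j$. Hence (\ref{marg}) holds, up to
a constant, with
\begin{equation}\label{RJ}
R(y)=\frac{J(y)}{\prod_jw(y_j)},\qquad J(y)=\int H\,du,\qquad
H=\prod_{j=1}^Nu_j^{s-1}\prod_kw(x_k).
\end{equation}
The conditional law of $u$ given $y$ is $H\,du/J$. In the rest of the proof $\E$
refers to this law.

Fix $i$ and put
\[
p_k=\frac{v_i}{(x_k-y_i)^2\,G'(x_k)}>0 .
\]
Sum the residues of $(\zeta-y_i)^{-l}/G(\zeta)$ for $l=2,1,0$. Since
$G(\zeta)\sim\zeta$ at infinity, we get
\begin{equation}\label{mom}
\sum_kp_k=1,\qquad\sum_kp_k(x_k-y_i)=0,\qquad\sum_kp_k(x_k-y_i)^2=v_i .
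\end{equation}
Differentiating $G(x_k)=0$ gives
\[
\frac{\partial x_k}{\partial y_i}=\Big(\frac{x_k}{y_i}\Big)^\epsilon p_k,\qquad
u_i\frac{\partial x_k}{\partial u_i}=\Big(\frac{x_k}{y_i}\Big)^\epsilon p_k\,(x_k-y_i).
\]
Therefore $\int\partial_{u_i}(u_iH)\,du=0$ and differentiation of $J$ yield
\begin{equation}\label{raw}
\begin{split}
s\,y_i^\epsilon&=\E\sum_kp_k(x_k-y_i)A(x_k),\\
y_i^\epsilon\,\partial_i\log R&=-\E\sum_kp_k\big(A(x_k)-A(y_i)\big).
\end{split}
\end{equation}

To justify these two steps, note that each $x_k$ is smooth and monotone in $y_i$
and in $u_i$, so $H$ is locally absolutely continuous in both. As $p_k\le1$, the
moment assumptions make $\partial_{y_i}H$ and $\partial_{u_i}(u_iH)$ integrable,
locally uniformly in $y$. For almost all values of the other variables, $u_iH$
then has limits at $u_i=0$ and $u_i=\infty$. They vanish because $H$ is
integrable.

By the second equation in (\ref{mom}) we may subtract $A(y_i)$ from $A(x_k)$ in the
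first line of (\ref{raw}), and $A'(y_i)(x_k-y_i)$ from the bracket in the second.
Now
\[
A(x)-A(y)-A'(y)(x-y)=(x-y)^2\,\partial_yA[x,y].
\]
This proves (\ref{vir}) with $\sigma=\E\sum_kp_k(x_k-y_i)^2\delta_{x_k}$. The third
equation in (\ref{mom}) gives its mass.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tconv}]
Let $A$ satisfy (\ref{kappa}). For $x,y>0$ put $t=(1-\theta)x+\theta y$, so that
$t\ge\theta y$. Then
\[
|y\,\partial_yA[x,y]|\le\int_0^1\theta y\,|A''(t)|\,d\theta
\le\kappa\int_0^1A'(t)\,d\theta=\kappa A[x,y].
\]
Whenever Lemma~\ref{lvir} applies with such an $A$, (\ref{vir}) therefore gives
\begin{equation}\label{bound}
|\partial_i\log R|\le\kappa s/y_i .
\end{equation}
As $A$ is monotone, the derivative of the weight changes sign at most once. The
moment condition on this derivative then follows from the one on the weight, by
partial integration. In both cases of the theorem $\lambda w$ is bounded, so
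(\ref{target}) is well defined.

Suppose that $\lambda U'$ satisfies (\ref{kappa}). Then so does
$-\lambda w'/w=\lambda U'-\alpha$. We take $\epsilon=1$, and Lemma~\ref{lcomp} with
$\beta=2s$ gives shift $\lceil\kappa/2\rceil$.

Suppose that $U'$ satisfies (\ref{kappa}). We first replace $w$ by $w_0=\lambda w$,
which is log-concave and vanishes at the origin. The function
$-w_0'/w_0=U'-(\alpha+1)/\lambda$ satisfies (\ref{kappa}) because $\kappa\ge2$.
Take $\epsilon=0$. Relative to $\ME_{2s,N}(\lambda^sw_0^2)$ the even points are
reweighted by $R/\prod_jy_j^s$. So (\ref{bound}) and Lemma~\ref{lcomp} give shift
$K_0=\lceil(\kappa+1)/2\rceil$ for $w_0$.

Mark the points belonging to $w_0$ by a superscript $0$. Apply Lemma~\ref{lcomp} to
each ensemble separately. It gives $z_i\le z_i^0\le z_{i+2}$ and
$\lambda_j\le\lambda^0_j\le\lambda_{j+1}$. Composing the couplings,
\[
\lambda_{j-K_0-1}\le\lambda^0_{j-K_0-1}\le z^0_{2j-2}\le z_{2j}
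\le z^0_{2j}\le\lambda^0_{j+K_0}\le\lambda_{j+K_0+1}.\qedhere
\]
\end{proof}

\section{Non-convex potentials}\label{sgen}

Let $V$ be $C^3$ on a closed interval $D$, with $V(x)/\log|x|\to\infty$ at any
infinite end. Let $\mu$ be the probability measure on $D$ which minimizes
$\int V\,d\mu-\iint\log|x-t|\,d\mu\,d\mu$. We call $V$ \emph{off-critical} if
\begin{itemize}
\item the support of $\mu$ is a finite union of intervals, called cuts;
\item $V(x)-2\int\log|x-t|\,d\mu(t)$ attains its minimum only on the support;
\item $\mu(I)\ge c_0|I|^{3/2}$ for some $c_0>0$ and every interval $I$ in the
support.
\end{itemize}
We call $V$ \emph{regular} if, in addition, $V$ is real analytic and the density of
$\mu$ has its generic form. That is, it is positive inside the cuts, vanishes like
a square root at each edge interior to $D$, and diverges like an inverse square
root at each edge on the boundary of $D$.

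\begin{theorem}\label{tgen}
Let $D=[0,\infty)$, $s\in\{1,2\}$, and
\[
w=\lambda^\alpha\prod_f(\lambda+m_f^2)^{\gamma_f}e^{-sNV/2},\qquad
\alpha>-1,\quad\gamma_f\ge0,\quad|\alpha|+\sum_f\gamma_f\le\Gamma .
\]
The masses are arbitrary and may depend on $N$.
\begin{enumerate}
\item[(i)] Let $V$ be off-critical with one cut. There are $K$ and $c>0$, depending
only on $V$ and $\Gamma$, such that for every $N$ some coupling has shift $K$ with
probability at least $1-e^{-cN}$.
\item[(ii)] Let $V$ be regular, with any number of cuts, and let $\eta>0$. There is
$K=K(V,\Gamma,\eta)$ such that for every $N$ some coupling has shift $K$ with
probability at least $1-\eta$.
\end{enumerate}
Both statements also hold on any closed interval $D$, including $D=\R$, for
$w=e^{-sNV/2}$ and with $w^2$ in place of $\lambda^sw^2$ in (\ref{target}).
\end{theorem}

We use two known facts about $\ME_{\beta,M}(e^{-\beta MV/2})$.
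\begin{itemize}
\item[(F1)] Let $V$ be off-critical and $\delta>0$. Outside an event of probability
exponentially small in $M$, all points lie within $\delta$ of the support, and
$n_\lambda/M$ is uniformly within $\delta$ of the distribution function of $\mu$
\cite[Section 2.6]{AGZ}, \cite{BG1,BG2}.
\item[(F2)] Let $V$ be regular and let $\varphi$ be real analytic near the support.
Then $\sum_i\varphi(\lambda_i)-M\int\varphi\,d\mu$ is tight as $M\to\infty$
\cite{Sh,BG2}.
\end{itemize}
By Lemma~\ref{lcomp}(i), removing the powers of $\lambda$ and the mass factors costs
a shift which depends only on $\Gamma$. So it is enough to prove the last sentence
of the theorem. By Lemma~\ref{lcomp}(iii) we may also change the number of points
of any ensemble by a bounded amount. In particular, the orthogonal ensembles can be
given $M=sN$ points whenever we apply (F1) or (F2). We may assume that $N$ is
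large, since (\ref{shift}) is empty for $K\ge N$.

\subsection{One cut}

Let $C_0$ bound $|V''|$ and $|V'''|$ within distance one of the support. Choose
$\delta\in(0,1)$ so small that the support is longer than $22\delta$ and
\begin{equation}\label{delta}
c_0\delta^{3/2}/(17\delta)^2\ge C_0+2 .
\end{equation}
By (F1) we may restrict all weights to the $\delta$-neighborhood of the support in
$D$. After a translation its interior is $(0,L)$. By Lemma~\ref{lcomp} we may then
replace $w$ by $w_0=x(L-x)e^{-sNV/2}$. Apply Lemma~\ref{lvir} to $w_0$ with
$\epsilon=0$.

Let $q_j$ be the $j/(N+1)$ quantile of $\mu$, and put
\[
\Omega=\{y:\ |y_j-q_j|\le2\delta\ \text{ for all } j\}.
\]
For $y\in\Omega$, every interval of length $5\delta$ in $[0,L]$ contains at least
$c_0\delta^{3/2}N-O(1)$ of the $y_j$. We claim that
\begin{equation}\label{vbound}
\E[v_i\,|\,y]\le\frac{sL^2}{\delta^2N}\qquad\text{for } y\in\Omega .
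\end{equation}

Put $y_0=0$ and $y_{N+1}=L$. Let $a$ be the largest index with $y_a\le y_i-\delta$,
or $a=0$ if there is none. Let $b$ be the smallest index with $y_b\ge y_i+\delta$,
or $b=N+1$ if there is none. The window $(y_a,y_b)$ has length at most $12\delta$.
Condition also on all $x_k$ outside it. The remaining $x_k$ have the conditional law
belonging to (\ref{two}), for the points $y_j$ with $a<j<b$ and for the weight
\[
\tilde w(x)=w_0(x)\prod_{x_k\text{ outside}}|x-x_k|
\prod_{y_j\text{ outside}}|x-y_j|^{s-1}
\]
on the window. The last product is over $1\le j\le a$ and $b\le j\le N$. On at least
one side of the window there is an adjacent interval of length $5\delta$ in $[0,L]$.
The points $x_k$ in it lie within $17\delta$ of every point of the window. Hence
(\ref{delta}) gives $-(\log\tilde w)''\ge N$.

Let $\tilde v_i$ be (\ref{vdef}), formed with the points inside the window. Multiply
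$\tilde w$ by $((x-y_a)(y_b-x))^\theta$ with $\theta>0$. This makes it continuous on
$\R$ and only increases the convexity. The first identity in (\ref{vir}) then bounds
the conditional mean of $\tilde v_i$ by $s/N$, and the bound persists as
$\theta\to0$. The factors of $v_i/\tilde v_i$ on the right of the window telescope:
\[
\prod_{j=b}^N\frac{x_j-y_i}{y_j-y_i}\le\prod_{j=b}^N\frac{y_{j+1}-y_i}{y_j-y_i}
\le\frac L\delta .
\]
The same holds on the left, and (\ref{vbound}) follows.

Now return to $w_0$. Here $A=sNV'/2+B$ with $B=-1/x+1/(L-x)$, and
\[
B[x,y]=\frac1{xy}+\frac1{(L-x)(L-y)},\qquad
|\partial_yB[x,y]|\le\tau'(y)\,B[x,y].
\]
The term $sNV'/2$ contributes at most $C_0N\,\E[v_i|y]$ in absolute value to each
integral in (\ref{vir}). By (\ref{vbound}) this is at most $C_1=sC_0L^2/\delta^2$.
The first identity gives $\int B[x,y_i]\,d\sigma\le s+C_1$. The second then gives,
since $\tau'\ge4/L$,
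\begin{equation}\label{lip}
|\partial_i\log R|\le C_1+(s+C_1)\tau'(y_i)\le C_2\,\tau'(y_i)\qquad\text{on }\Omega .
\end{equation}

Let $\Pi$ move each $y_j$ to the nearest point of $[q_j-2\delta,q_j+2\delta]$. This
map preserves the strict ordering, and $\tilde R=R\circ\Pi$ satisfies (\ref{lip})
everywhere. Let $P$ be $\ME_{2s,N}(w_0^2)$ and let $\tilde P$ be $P$ reweighted by
$\tilde R$. It is normalizable because $J$ in (\ref{RJ}) and the ratios
$w_0(y_j)/w_0((\Pi y)_j)$ are bounded for fixed $N$. Lemma~\ref{lcomp} couples $P$
and $\tilde P$ with a bounded shift.

A configuration in $(0,L)$ lies in $\Omega$ as soon as its normalized counting
function is uniformly close enough to the distribution function of $\mu$. By (F1)
and the couplings already made, the complement of $\Omega$ is thus exponentially
unlikely, both under $\tilde P$ and under the law of the even points. These two laws
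are proportional on $\Omega$. Their total variation distance is therefore
exponentially small, which proves (i).\qed

\subsection{Several cuts}

We show that each ensemble is, up to a bounded shift, a union of independent one-cut
ensembles. Consider $\ME_{\beta,M}(e^{-\beta MV/2})$. By (F1) we may confine the
points to disjoint compact intervals $I_l$, which are neighborhoods of the cuts in
$D$. Let $M_l$ be the number of points in $I_l$. Put $\mu_l=\mu(I_l)$ and
$\xi=\sum_i\delta_{\lambda_i}-M\mu$, and define
\begin{align*}
V_l(x)&=V(x)-2\int_{t\notin I_l}\log|x-t|\,d\mu(t),\\
\Phi&=\beta\sum_{l<l'}\int_{I_l}\int_{I_{l'}}\log|x-t|\,d\xi(t)\,d\xi(x).
\end{align*}
Given the $M_l$, the law of the points is
$P_0=\bigotimes_l\ME_{\beta,M_l}(e^{-\beta MV_l/2})$, reweighted by $e^\Phi$. The
potential $V_l/\mu_l$ is regular on $I_l$ with one cut, since its equilibrium
measure is $\mu|_{I_l}/\mu_l$.

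Let $T_{l,k}$ be the Chebyshev polynomials of $I_l$, extended by zero. For $\rho>1$
close to one put
\[
\|\xi\|=\sup_{l,k}\rho^{-k}\Big|\int T_{l,k}\,d\xi\Big| .
\]
This is a Lipschitz function of each point, uniformly in $M$. Since $\log|x-t|$ is
analytic near $I_l\times I_{l'}$, we have $|\Phi|\le C\|\xi\|^2$ and
$|\partial_i\Phi|\le C\|\xi\|$.

The variable $\|\xi\|$ is tight. To see this, take independent random signs and put
$\varphi=\sum_{l,k}\pm\rho^{-k}T_{l,k}$. For every choice of signs,
$\int\varphi\,d\xi$ is tight by (F2). By dominated convergence it stays tight when
the signs are random. Given $\xi$, flipping the sign of the largest term shows that
$|\int\varphi\,d\xi|\ge\|\xi\|$ with probability at least $1/2$.

In particular we can choose $H_0$ so that $|M_l-M\mu_l|\le H_0$ for all $l$, with
probability as close to one as we wish. For such $M_l$, replacing $M$ by $M_l/\mu_l$
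in the $l$-th weight of $P_0$ costs a bounded shift, by Lemma~\ref{lcomp}. A bounded
shift changes $\|\xi\|$ by a bounded amount. So (F2), applied to the $V_l/\mu_l$,
shows that $\|\xi\|$ is also tight under $P_0$. Hence
$\int e^\Phi dP_0\ge c(H_0)>0$.

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on $[0,1]$
and to zero on $[2,\infty)$. Replace $\Phi$ by $\Phi\,\chi(\|\xi\|/H_1)$. In total
variation this changes the conditional law by at most
\[
\mathbb P\big(\|\xi\|>H_1\,\big|\,(M_l)\big)+P_0(\|\xi\|>H_1)/c(H_0).
\]
The average of this quantity over the allowed $(M_l)$ is small when $H_1$ is large.
The new exponent has bounded partial derivatives, so Lemma~\ref{lcomp}(ii) couples
the new law to $P_0$ with a bounded shift.

Carry this out for the ensemble with $\beta=2s$ and, independently, for each
orthogonal ensemble. Using Lemma~\ref{lcomp} again, adjust the sizes and weights in
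$I_l$ to those of part (i) for the potential $V_l/\mu_l$ and the size
$\lfloor N\mu_l\rfloor$. Apply (i) independently in each $I_l$ and add the counting
functions. This proves (ii).\qed

\section{Partition functions and the microscopic limit}\label{smicro}

The couplings control all linear statistics at once. Let $f$ be a real function of
total variation $\|f\|_{BV}<\infty$ on $(0,\infty)$, with $f(\infty)=0$. Then almost
surely
\begin{equation}\label{bv}
\sum_if(\lambda_i)=-\int n_\lambda\,df .
\end{equation}
Let $\mathcal K_N$ be the projection kernel of the unitary ensemble
$\ME_{2,N}(\lambda w^2)$, and put
\[
\mathcal D_N(f)=\det\big(1+(e^{2f}-1)\mathcal K_N\big)
=\E\,e^{2\sum_jf(\lambda_j^{(2)})} .
\]

\begin{corollary}\label{cdet}
Let $w$ be as in Theorem~\ref{tmass}, with $K=1$, or as in Theorem~\ref{tconv}. Let
$\lambda^{(1)}$ and $\lambda^{(4)}$ be samples of $\ME_{1,N}(w)$ and
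$\ME_{4,N}(\lambda^2w^2)$. For every $N$ and every such $f$,
\begin{align*}
\Big|\log\E\,e^{\sum_jf(\lambda^{(1)}_j)}-\tfrac12\log\mathcal D_N(f)\Big|
&\le(K+1)\|f\|_{BV},\\
\Big|\log\E\,e^{2\sum_jf(\lambda^{(4)}_j)}-\tfrac12\log\mathcal D_{2N}(f)\Big|
&\le3(K+1)\|f\|_{BV}.
\end{align*}
\end{corollary}

\begin{proof}
Shift $K$ implies $|n_z-2n_{\lambda^{(2s)}}|\le2K+1$. By Lemma~\ref{lcomp}(iii),
replacing $\ME_{1,N+1}$ by $\ME_{1,N}$, or $\ME_{1,2N+1}$ by $\ME_{1,2N}$, raises
this bound to $2K+2$. For $s=1$, (\ref{bv}) and independence give the first
inequality. For $s=2$, (\ref{bv}) compares $\lambda^{(4)}$ with $\ME_{1,2N}(w)$. The
first inequality at size $2N$ then gives the second.
\end{proof}

Widom's prescriptions $w\to w^2$ and $N\to2N$ reappear here, with an error which
does not depend on $N$ or on the flavors.

As an example, let $w$ and $t$ vary with $N$ in any way which keeps $K$ bounded. Let
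$\bar n$ and $\omega^2$ be the mean and variance of $n_{\lambda^{(2)}}(t)$, and
suppose that $\omega\to\infty$. This count is a sum of independent Bernoulli
variables \cite{HKPV}. So for $f=\theta\,1_{(0,t]}/\omega$ we have
$\frac12\log\mathcal D_N(f)=\theta\bar n/\omega+\theta^2+o(1)$. Hence
$(n_{\lambda^{(1)}}(t)-\bar n)/\omega$ tends to a centered Gaussian of variance
$2$. So does $(2n_{\lambda^{(4)}}(t)-\bar n)/\omega$, with $\bar n$ and $\omega$
taken at size $2N$. O'Rourke \cite{OR} made such a transfer for the Gaussian weight,
using the exact identities.

The derivative of $\log Z$ with respect to a mass is, up to normalization, the
chiral condensate in finite volume. For it we obtain bounds with a definite sign.

\begin{corollary}
For the weight (\ref{wmass}), every $N$ and every $m_f>0$,
\begin{align*}
0&\le m_f\frac{\partial}{\partial m_f}
\log\frac{Z_{1,2N+1}(w)}{Z_{4,N}(\lambda^2w^2)}\le4\gamma_f ,\\
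0&\le m_f\frac{\partial}{\partial m_f}
\log\frac{Z_{1,N}(w)\,Z_{1,N+1}(w)}{Z_{2,N}(\lambda w^2)}\le6\gamma_f .
\end{align*}
\end{corollary}

\begin{proof}
By (\ref{bv}), each expression equals
\[
2\gamma_fm_f^2\;\E\int_0^\infty\frac{n_z(t)-2n_{\lambda^{(2s)}}(t)}{(t+m_f^2)^2}\,dt .
\]
The numerator lies in $[0,2]$ under (\ref{intS}) and in $[0,3]$ under (\ref{intU}).
\end{proof}

Finally, in the microscopic limit the eigenvalues and the masses are rescaled with
$N$. The inequalities (\ref{shift}), (\ref{intU}) and (\ref{intS}) are invariant
under a common rescaling, and their constants do not involve the masses. Suppose that
for every $k$ the lowest $k$ rescaled eigenvalues of each ensemble converge in law.
Then the couplings of Theorems~\ref{tmass} and~\ref{tconv} are tight, and any limit
point couples the limiting spectra with the same inequalities. This remains true if
$N_f$ grows with $N$.

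\section{Conclusions}

The identities of Dyson, Gunson and Mehta are exact only for the classical weights,
but for the weights treated here they fail by no more than a bounded number of
levels. For the massive Gaussian ensembles of four-dimensional QCD the failure is at
most one level, whatever the number of flavors. In this precise sense the corrections
found in \cite{APV} do not accumulate.

Our results are weaker in the non-convex case. There we obtain a bounded shift only
with high probability, and only for a bounded number of flavors. Critical potentials
are covered only when they satisfy the hypotheses of Theorem~\ref{tmass}
or~\ref{tconv}. We have not proved that every weight with rational logarithmic
derivative admits an almost sure shift bounded in terms of the degree of $w'/w$.
Appendix~\ref{aex} shows that such a bound would have to grow at least linearly with
this degree.

\appendix

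\section{Proof of the comparison principle}\label{acomp}

We prove Lemma~\ref{lcomp} by Holley's method \cite{H}. Restrict both densities to
a compact subinterval of $(0,L)$, and then to an equally spaced grid
$t_1<\dots<t_Q$ in it. The discrete laws converge weakly to the original ones when
first the mesh tends to zero and then the subinterval grows. The inequalities to be
proved define a closed set, so it suffices to treat the discrete laws.

A configuration is described by $h(k)=n_z(t_k)$, with $h(0)=0$. We want
\begin{equation}\label{hcon}
h-b\le h'\le h+a .
\end{equation}
Run two Markov chains from the same configuration. At each step choose the same
random $k$ for both. If exactly one of the sites $t_k,t_{k+1}$ is occupied, resample
the position of that point among these two sites from its conditional law. Use the
same uniform random number in both chains. Thus if one chain chooses $t_{k+1}$, so
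does the other, provided its odds for $t_{k+1}$ are at least as large.

Suppose that (\ref{hcon}) holds before a step and that $h'(k)<h(k)-b$ after it. The
increments of $h$ and $h'$ are $0$ or $1$, and (\ref{hcon}) still holds at $k\pm1$.
It follows that each chain has exactly one point on the two sites. These points are
$z'_j$ and $z_{j+b}$ for some $j$, and the step has put $z'_j$ at $t_{k+1}$ and
$z_{j+b}$ at $t_k$. We show that this cannot happen.

Another point at $\zeta$ contributes to the odds for $t_{k+1}$ a power of
\[
\phi(\zeta)=|t_{k+1}-\zeta|/|t_k-\zeta| .
\]
This function is increasing and larger than one for $\zeta<t_k$. It is increasing
and smaller than one for $\zeta>t_{k+1}$. Pair $z'_l$ with $z_{l+b}$ for $l\ne j$,
$l\le M-b$. The two points of a pair lie on the same side and carry the same exponent
$e(|l-j|)$. By (\ref{hcon}), $z'_l\le z_{l+b}$, so $\phi(z'_l)\le\phi(z_{l+b})$.

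The unpaired points are $z_1,\dots,z_b$ on the left and $z'_{M-b+1},\dots,z'_M$ on
the right. In each of these groups the exponents add up to at least $e_b$. Apart
from the factor coming from $R$, the ratio of the unprimed to the primed odds is
therefore at least
\[
\big(\phi(0)/\phi(L)\big)^{e_b}=\exp\big(e_b(\tau(t_{k+1})-\tau(t_k))\big),
\]
where $\phi(\infty)=1$. By (\ref{force}), $R$ increases the primed odds by at most
this factor. So the unprimed odds are at least as large as the primed ones, and the
step is impossible. The other inequality in (\ref{hcon}) is preserved by the same
argument with the roles exchanged.

The joint chain thus has a stationary law supported on (\ref{hcon}). Each of the two
chains is irreducible, so the marginals of this law are the two discrete laws. This
proves (i).

For (ii), update one randomly chosen system at each step. The argument is unchanged.
For (iii), let $z'$ have $M+1$ points, take $R=1$, $a=1$, $b=0$, and start from an
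interlacing pair. For the inequality $h\le h'$ the only unpaired point is
$z'_{M+1}$, which lies on the right and lowers the primed odds. For $h'\le h+1$ it
is $z'_1$, which lies on the left and raises them. The endpoints of the interval
play no role.\qed

\section{A weight with a large shift}\label{aex}

Fix $N$ and $0<t_1<\dots<t_N$, and put
\[
w_\delta(x)=e^{-x}\Big(1+\delta^{-3/4}\sum_{j=1}^N\frac{\delta^2}{(x-t_j)^2+\delta^2}\Big).
\]
The function $w_\delta'/w_\delta$ is rational, with at most $4N$ simple poles. As
$\delta\to0$ we have, weakly and with all moments,
\[
w_\delta\,dx\to e^{-x}dx,\qquad
\delta^{1/2}w_\delta^2\,dx\to\frac\pi2\sum_je^{-2t_j}\delta_{t_j}.
\]
So $\lambda^{(2s)}$ converges to $(t_1,\dots,t_N)$, while $z$ converges to its law
for the weight $e^{-x}$. For small $\delta$ it follows that
\[
\mathbb P(z_2>t_N+1)>\mathbb P(\lambda^{(2s)}_N>t_N+1).
\]
Hence no coupling has shift $K<N$ almost surely.

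\end{document}
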